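\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{A Growth Gap for Speed-Scheduled Interconnection and Damping Injection in Input-to-State Stable Bilateral Teleoperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic interconnection and damping injection stiffens and damps a bilateral teleoperator through one gain $K(r)$ that depends on the local joint speed $r$. A constant gain gives classical proportional plus damping control, and a quadratic gain is known to give exponential input-to-state stability. This paper determines which gain laws between them work. It considers a positive, continuous, nondecreasing law with $K(2r)=O(K(r))$, identical controllers at the two sites, and joint angles that are not reduced modulo $2\pi$. Such a law can be tuned to make every teleoperator with bounded time-varying delays input-to-state stable if and only if it grows at least linearly or approaches a finite limit with error $O(1/r)$. Exponential input-to-state stability with linear gain is attainable exactly in the first case, and it needs no auxiliary dynamics. Every law outside the two cases fails on one fixed pair of three-joint wrists: for all tunings, and with no delay and no external force, the wrists have periodic motions with arbitrarily large speed and position error. In particular, the law $(1+r)^\alpha$ works for $\alpha=0$ and for $\alpha\ge1$, and fails for $0<\alpha<1$.
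\end{abstract}

\section{Introduction}

A bilateral teleoperator couples a master robot, moved by a person, to a slave robot that touches a remote environment, across a channel with delays~\cite{Hokayem}. The forces applied at its two ends are not known in advance. It is therefore natural to require that the teleoperator be input-to-state stable (ISS) with respect to these forces. Bounded forces then cause bounded velocities and position errors, and the robots synchronize when the forces vanish.

The simplest controllers have constant gains. Proportional plus damping (P+d) control joins the robots by a spring and damps each of them. It tolerates constant~\cite{Nuno2008} and time-varying~\cite{Nuno2009} delays, and it admits strict Lyapunov--Krasovskii functionals~\cite{Nuno2020}. Input-to-state stability under controllers of this type has been studied for teleoperators~\cite{Polushin} and for single arms~\cite{Nunes}. Adaptive dynamic feedback can dispense with a known bound on the delays~\cite{Wang}.

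Yang, Constantinescu and Shi~\cite{Yang} let the gains vary. They add to P+d control a feedback of a sliding variable, whose gain $K$ modulates the spring and the dampers together. When $K$ grows quadratically with the joint speed, they obtain exponential input-to-state stability. To handle delays they insert a second-order proxy at each site, so that delayed signals cross only a constant spring. Their later design for swarms that remain within a communication radius schedules the gain on distances instead~\cite{YangSwarm}.

This paper asks how fast $K$ has to grow. Quadratic growth makes the torque cubic in the speed, so a slower law is attractive. Since constant and quadratic laws both work, one would expect the intermediate laws to work too. They do not. For positive, continuous, nondecreasing laws with $K(2r)=O(K(r))$, and with the same controller at both sites, the answer depends only on whether the index
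\begin{equation}\label{index}
\mathcal I(K)=\limsup_{r\to\infty}\ r\left[\frac1{K(r)}-\frac1{K(\infty)}\right]
\end{equation}
is finite, where $1/\infty=0$. There are three cases.
\begin{enumerate}[label=(\roman*)]
\item If $K$ is unbounded and $\mathcal I(K)<\infty$, that is, if $K$ grows at least linearly, then suitable tuning gives exponential input-to-state stability with linear gain under time-varying delays (Theorem~\ref{thm1}). This lowers the growth required in~\cite{Yang} from quadratic to linear and removes the proxies.
\item If $K$ is bounded and $\mathcal I(K)<\infty$, then suitable tuning gives input-to-state stability under time-varying delays (Theorem~\ref{thm2}).
\item If $\mathcal I(K)=\infty$, then two copies of one spherical wrist have unforced periodic motions of arbitrarily large size, whatever the tuning (Theorem~\ref{thm3}). The same happens for affine laws whose slope is positive but too small.
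\end{enumerate}

Case (iii) is the main contribution. The closest earlier work is of two kinds. In variable impedance control it is well known that a changing stiffness can generate energy, and energy tanks~\cite{Ferraguti} and sufficient conditions on the stiffness profile~\cite{Kronander} guard against this. Possible loss of passivity is also noted in~\cite[Remark 1]{Yang}. Those results give no necessary growth condition. Among negative results, Angeli, Sontag and Wang show that a PD-controlled arm with a prismatic joint is not ISS~\cite{Angeli}. Zhao, Zhu and Guo construct an Euler--Lagrange model that no scalar PID gains regulate globally, partly by exhibiting periodic orbits~\cite{Zhao}. As in their theorem, one plant here defeats all tunings. The plant, however, is a chain of three rigid bodies, the mechanism involves no integrator, and the obstruction is exactly complementary to the sufficient conditions.

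\section{Preliminaries}

\subsection{System Dynamics}

Throughout, $i,j\in\{m,s\}$ with $i\ne j$ label the master and the slave. The robots obey
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i+u_i,\qquad q_i\in\mathbb R^n,
\end{equation}
where $\tau_i$ is the control torque and $u=(u_m,u_s)$ collects the user and environment torques. As in~\cite{Yang}, joint angles are real numbers and are not reduced modulo $2\pi$. The model has the usual properties, with constants common to both robots:
\begin{enumerate}[label=P.\arabic*]
\item $M_i$ is symmetric and $0\prec\lambda_1I\preceq M_i(q)\preceq\lambda_2I$.
\item $\dot M_i=C_i+C_i\T$ along every motion.
\item $\|C_i(q,v)y\|\le c\|v\|\|y\|$ for all $q,v,y$.
\end{enumerate}
The delays and inputs satisfy:
\begin{enumerate}[label=A.\arabic*]
\item Robot $i$ receives $q_{jd}(t)=q_j(t-d_j(t))$, where $d_j$ is measurable and $0\le d_j\le\bar d$.
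\item The input $u$ is measurable and $\|u(t)\|\le\bar u$.
\end{enumerate}
The controller is the delay-free law of~\cite{Yang}, fed directly with the received position:
\begin{equation}\label{ctrl}
\tau_i=-K(\|\dot q_i\|)\big[\dot q_i+\sigma(q_i-q_{jd})\big]-P(q_i-q_{jd})-D\dot q_i .
\end{equation}
Here $\sigma>0$, the matrices $P,D\succeq0$ are constant and diagonal, and both sites use the same $K,\sigma,P,D$.

\subsection{Input-to-State Stability and Gain Laws}

The state is $x=(\dot q_m,\dot q_s,q_m-q_s)$. Solutions are understood in the sense of Carath\'eodory and start from $C^1$ positions on $[-\bar d,0]$. Write $|x_0|=\max_{[-\bar d,0]}\|x\|$. The stability estimates below hold for every solution while it exists, so they also exclude finite escape.

\begin{enumerate}[label=D.\arabic*]
\item The teleoperator is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that
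\[
\|x(t)\|\le\beta(|x_0|,t)+\alpha(\bar u)
\]
for all $t\ge0$, all solutions, all $\bar u$, and all delays and inputs obeying A.1 and A.2. It is \emph{exponentially ISS with linear gain} if one can take $\beta(r,t)=c_0re^{-\nu t}$ and $\alpha(r)=c_0r$ with $c_0,\nu>0$.
\item A \emph{gain law} is a continuous nondecreasing function $K:[0,\infty)\to(0,\infty)$. It is \emph{doubling}, with constant $\Lambda$, if $K(2r)\le\Lambda K(r)$ for all large $r$.
\item A gain law $K$ is \emph{admissible} if, for every pair of robots with P.1--P.3 and every $\bar d$, there are $k>0$ and $\sigma,P,D$ such that~\eqref{ctrl} with the law $kK$ makes the teleoperator ISS. It is \emph{exponentially admissible} if the same holds with ``exponentially ISS with linear gain''.
\end{enumerate}
Bounded, concave and polynomial gain laws are all doubling. Besides the implicit function theorem in Banach spaces, the construction of periodic motions uses Schauder's theorem:
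\begin{enumerate}[label=T.\arabic*]
\item \cite{Deimling} A continuous map of a nonempty, closed, bounded, convex subset of a Banach space into itself has a fixed point if its image is relatively compact.
\end{enumerate}

\section{Main Result}

The first two subsections prove sufficiency, the third constructs the periodic motions, and the fourth combines the results. For sufficiency it is enough to take
\begin{equation}\label{scalar}
D=b_0I,\qquad P=\sigma b_0I,\qquad b_0>0 .
\end{equation}
Put $b_i=b_0+K(\|\dot q_i\|)$, $e_i=q_i-q_j$ and $e=e_m$. Then
\begin{equation}\label{ctrl2}
\tau_i=-b_i(\dot q_i+\sigma e_i+\sigma\delta_j),\qquad
\delta_j=\int_{t-d_j}^t\dot q_j(\zeta)\,d\zeta .
\end{equation}

\subsection{ISS Teleoperation With Gains of at Least Linear Growth}

The sliding variables $s_i=\dot q_i+\sigma e_i$ of~\cite{Yang} satisfy
\begin{align}
M_i\dot s_i+C_is_i&=-b_i(s_i+\sigma\delta_j)+u_i+\sigma M_i(\dot q_i-\dot q_j)+\sigma C_ie_i,\label{sdyn}\\
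\dot e&=-2\sigma e+s_m-s_s.\label{edyn}
\end{align}
In~\cite{Yang} the quadratic gain comes from applying Young's inequality to the last term of~\eqref{sdyn}. A maximum of norms, handled by the Razumikhin small-gain method~\cite{Teel}, avoids that step. Fix $\theta\in(0,1)$, let $\chi=\sqrt{\lambda_2/\lambda_1}$, and define
\[
V_i=\sqrt{s_i\T M_is_i/\lambda_1},\qquad V_e=\theta\sigma\|e\|,\qquad V=\max(V_m,V_s,V_e).
\]
Then $\|s_i\|\le V_i\le\chi\|s_i\|$ and $\|\dot q_i\|\le2V/\theta$, and $V$ lies between two positive multiples of $\|x\|$. By P.1--P.3, almost everywhere on the sets where $V_i>0$ and $V_e>0$ respectively,
\begin{align}
\dot V_i&\le\frac{\|s_i\|}{\lambda_1V_i}\Big[-\frac{b_iV_i}{\chi}+\sigma b_i\|\delta_j\|+\bar u+\big(4\sigma\lambda_2+c\|\dot q_i\|\big)\frac V\theta\Big],\label{Vi}\\
\dot V_e&\le-2\sigma V_e+2\theta\sigma V.\label{Ve}
\end{align}

\begin{theorem}\label{thm1}
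Assume P.1--P.3, A.1, A.2 and~\eqref{scalar}. Let the gain law satisfy $b_0+K(r)\ge k_0+k_1r$ for all $r\ge0$, where
\begin{equation}\label{cond1}
\mu:=\frac\theta\chi-4\sigma\bar d>0,\qquad \mu k_1\ge c,\qquad \mu k_0\ge12\sigma\lambda_2 .
\end{equation}
Then the teleoperator~\eqref{plant},~\eqref{ctrl} is exponentially ISS with linear gain. With $\nu=\sigma(1-\theta)$ and $V_0=\max_{[-\bar d,0]}V$,
\[
\|q_m(t)-q_s(t)\|\le\frac{V_0}{\theta\sigma}e^{-\nu t}+\frac{2\bar u}{\mu\sigma k_0}.
\]
If $\liminf_{r\to\infty}K(r)/r>c\chi$, the conditions can be met for every $\bar d$.
\end{theorem}

\begin{proof}
For $\eta>0$ let
\[
\overline V(t)=V_0e^{-\nu t}+\frac{2\theta\bar u}{\mu k_0}+\eta,\qquad t\ge-\bar d .
\]
Then $V<\overline V$ on $[-\bar d,0]$ and $\dot{\overline V}\ge-\nu\overline V$. Suppose that $t_*>0$ is the first time at which $V=\overline V$. Since $\nu\bar d<1/4$, we have $\overline V(t-\bar d)\le2\overline V(t)$. Hence, on $[0,t_*]$,
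\[
\|\delta_j\|\le\frac{4\bar d}{\theta}\overline V,\qquad \bar u\le\frac{\mu k_0}{2\theta}\overline V,\qquad V\le\overline V .
\]
Substitute these bounds in~\eqref{Vi} and~\eqref{Ve}. The right-hand sides then become continuous in $t$.

If $V_i(t_*)=\overline V(t_*)$, the bracket in~\eqref{Vi} becomes, at $t_*$,
\[
\frac{\overline V}\theta\Big[-\mu b_i+\frac{\mu k_0}2+4\sigma\lambda_2+c\|\dot q_i\|\Big]\le-2\sigma\lambda_2\overline V
\]
by~\eqref{cond1}. Its prefactor is at least $1/(\lambda_1\chi)$, so the right-hand side is at most $-2\sigma\chi\overline V\le-2\nu\overline V$. If $V_e(t_*)=\overline V(t_*)$, the right-hand side of~\eqref{Ve} equals $-2\nu\overline V$ at $t_*$.

In both cases, by continuity, the difference between that component and $\overline V$ decreases on a left neighbourhood of $t_*$. This is impossible, because the difference is negative before $t_*$ and zero at $t_*$. Thus $V<\overline V$ for all $t$, and $\eta\to0$ gives the estimates.

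For the last claim, take $k_1$ strictly between $c\chi$ and $\liminf K(r)/r$. Choose $\theta$ near $1$ and $\sigma$ small so that $\mu>0$ and $\mu k_1\ge c$. Then choose $k_0$, and finally $b_0$, large.
\end{proof}

\subsection{ISS Teleoperation With Rapidly Saturating Gains}

Let $K$ be bounded with $\mathcal I(K)<\infty$. Then $K(\infty)-K(r)=O(1/r)$, so there is $\ell\ge0$ with
\begin{equation}\label{ell}
r\,[K(\infty)-K(r)]\le\ell\min(1,r),\qquad r\ge0 .
\end{equation}
Assume $b_0\ge K(\infty)$ and put $B=b_0+K(\infty)$, so that $B/2\le b_i\le B$. Define
\[
\psi=\frac e{\sqrt{1+\|e\|^2}},\qquad N=\psi\T e,\qquad U=\|\dot q_m\|^2+\|\dot q_s\|^2,\qquad J=\bar d\int_{t-\bar d}^tU(\zeta)\,d\zeta .
\]
Then $\|\psi\|^2\le\min(1,N)$, $\|\dot\psi\|\le\|\dot e\|$ and $\|\delta_m\|^2+\|\delta_s\|^2\le J$. Separating the cases $\|e\|\le1$ and $\|e\|>1$ gives
\begin{equation}\label{elem}
\min(1,r)\|e\|\le r^2+2N,\qquad \|e\|^2\le2(N+N^2).
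\end{equation}

In this subsection the Lyapunov candidate is $V=V_1+\frac\sigma8V_2+V_3$, where
\[
V_1=\frac12\sum_i\dot q_i\T M_i\dot q_i+\frac{\sigma B}2\|e\|^2,\qquad
V_2=\psi\T M_m\dot q_m,\qquad
V_3=2\sigma^2B\bar d\int_{t-\bar d}^t(\zeta-t+\bar d)U(\zeta)\,d\zeta .
\]
Normalized cross terms and delay integrals of this kind are standard for constant gains~\cite{Tomei,Nuno2020}. Here $V_1$ stores the energy of the limiting spring, and~\eqref{ell} controls the resulting discrepancy. Indeed, P.2,~\eqref{ctrl2},~\eqref{ell},~\eqref{elem} and $\sigma\|\dot q_i\|\|\delta_j\|\le\|\dot q_i\|^2/4+\sigma^2\|\delta_j\|^2$ give
\begin{align*}
\dot V_1&=\sum_i\Big[-b_i\|\dot q_i\|^2-\sigma b_i\dot q_i\T\delta_j+\sigma(B-b_i)\dot q_i\T e_i+\dot q_i\T u_i\Big]\\
&\le-\tfrac38BU+\sigma^2BJ+\sigma\ell(U+4N)+\sqrt U\,\bar u .
\end{align*}
Similarly, $|\psi\T\dot q_m|\le\sigma N/4+U/\sigma$ and $|\psi\T\delta_s|\le N/4+J$ give
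\begin{align*}
\dot V_2&=\dot\psi\T M_m\dot q_m+\dot q_m\T C_m\psi+\psi\T(\tau_m+u_m)\\
&\le(2\lambda_2+c+B/\sigma)U-\tfrac14\sigma BN+\sigma BJ+\sqrt N\,\bar u .
\end{align*}
Finally, $\dot V_3=2\sigma^2B(\bar d^{\,2}U-J)$. If $4\sigma\bar d\le1$, the sum is
\begin{equation}\label{Vdot}
\dot V\le-\frac{B-\sigma(8\ell+c+2\lambda_2)}8U-\frac{\sigma(\sigma B-128\ell)}{32}N-\frac{7\sigma^2B}8J+\Big(\sqrt U+\frac\sigma8\sqrt N\Big)\bar u .
\end{equation}

\begin{theorem}\label{thm2}
Assume P.1--P.3, A.1, A.2 and~\eqref{scalar}, and let the bounded gain law $K$ satisfy~\eqref{ell}. The teleoperator~\eqref{plant},~\eqref{ctrl} is ISS if
\[
4\sigma\bar d\le1,\qquad b_0>\max\big\{K(\infty),\ \sigma(8\ell+c+2\lambda_2),\ 128\ell/\sigma\big\}.
\]
\end{theorem}

\begin{proof}
We have $\sigma|V_2|\le\sqrt{\sigma\lambda_2/B}\,V_1\le V_1$ and $0\le V_3\le2\sigma^2B\bar dJ$. Put $E=U+N+J$. By~\eqref{elem},~\eqref{Vdot} and Young's inequality, there are positive constants $c_1,\dots,c_4$ with
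\[
c_1\|x\|^2\le V\le c_2(E+E^2),\qquad V(0)\le c_2|x_0|^2,\qquad \dot V\le-c_3E+c_4\bar u^2 .
\]
Hence $\dot V\le-\alpha_0(V)+c_4\bar u^2$ for some $\alpha_0\in\mathcal K_\infty$. Scalar comparison gives $V(t)\le\beta_0(V(0),t)+\alpha_0^{-1}(2c_4\bar u^2)$ with $\beta_0\in\mathcal{KL}$, which implies D.1.
\end{proof}

\subsection{Self-Sustained Motions for the Remaining Gains}

Consider a roll--pitch--roll wrist with joint angles $q=(q_1,q_2,q_3)$. In its own frame, the last link has angular velocity
\[
\Omega=\big(\dot q_2\sin q_3-\dot q_1\sin q_2\cos q_3,\ \ \dot q_2\cos q_3+\dot q_1\sin q_2\sin q_3,\ \ \dot q_3+\dot q_1\cos q_2\big).
\]
Place all centres of mass at the wrist centre. Give link~1 the moment of inertia $\epsilon^{-1}-4$ about its axis, with $\epsilon>0$ small. Give links~2 and~3 the inertia tensors
\[
4I\qquad\text{and}\qquad J_3=\begin{bmatrix}4&0&1\\0&3&0\\1&0&2\end{bmatrix}.
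\]
The principal moments $3$ and $3\pm\sqrt2$ of $J_3$ satisfy the strict triangle inequalities, so they belong to a rigid body. The kinetic energy is $\frac12(\epsilon^{-1}\dot q_1^2+4\dot q_2^2+\Omega\T J_3\Omega)$, and the inertia matrix has entries
\begin{equation}\label{M}
\begin{aligned}
M_{11}&=\epsilon^{-1}+2+(1+\cos^2q_3)\sin^2q_2-\sin2q_2\cos q_3, & M_{22}&=7+\sin^2q_3,\\
M_{12}&=(\cos q_2-\sin q_2\cos q_3)\sin q_3, & M_{23}&=\sin q_3,\\
M_{13}&=2\cos q_2-\sin q_2\cos q_3, & M_{33}&=2 .
\end{aligned}
\end{equation}
This matrix is smooth, periodic and positive definite. Hence P.1--P.3 hold with $C$ formed from its Christoffel symbols. The kinetic energy is invariant under the two maps
\begin{equation}\label{sym}
q\mapsto Sq,\quad S=\operatorname{diag}(-1,1,-1),\qquad\text{and}\qquad q\mapsto(-q_1,\ q_2+\pi,\ q_3).
\end{equation}

\begin{remark}
The following picture guides the proof. When joint~2 spins freely, inertial coupling makes joint~3 oscillate, and the total speed is highest when $q_3$ decreases. A loaded spring at joint~3 whose stiffness grows with the speed is then stiff while it contracts and soft while it is stretched. It does net work in every cycle. At speed $\omega$ this work balances the damping loss when the spring torque is of order $K(\omega)^2/K'(\omega)$. Inertial torques of order $\omega^2$ can hold that load if $\omega^2K'(\omega)/K(\omega)^2$ is large. The index~\eqref{index} is an integrated form of this ratio.
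\end{remark}

Let primes denote derivatives in a scaled time $\xi$, and put $\mathcal E(q)=M(q)q''+C(q,q')q'$. Let $\mathcal X^k$ be the Banach space of $C^k$ functions $w=(X,Y,Z):\mathbb R\to\mathbb R^3$ with
\[
X(\xi+\pi)=-X(\xi),\qquad Y(\xi+\pi)=Y(\xi),\qquad Z(\xi+\pi)=Z(\xi).
\]
The motions are sought in the form
\begin{equation}\label{ansatz}
q(\xi)=(0,\xi,h)+\epsilon w(\xi),\qquad h\in\tfrac\pi2+2\pi\mathbb Z .
\end{equation}
For $w\in\mathcal X^2$, the function $\mathcal E(q)$ does not depend on $h$. By the second symmetry in~\eqref{sym}, it lies in $\mathcal X^0$ and the kinetic energy of $q$ has period $\pi$. Define
\begin{gather*}
w_*=\big(-\sin\xi,\ -\tfrac1{32}\sin2\xi,\ \tfrac38\sin2\xi\big),\\
\mathcal B=\big\{w\in\mathcal X^1:\ \|w-w_*\|_\infty\le10^{-3},\ \|w'-w_*'\|_\infty\le10^{-3}\big\}.
\end{gather*}
On $\mathcal B$, both $\|w\|_\infty$ and $\|w'\|_\infty$ are at most $2$. The first lemma is a Lyapunov--Schmidt reduction~\cite{Deimling}. It shows that the spin survives a small force if that force does no net work.

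\begin{lemma}\label{lem1}
There are $\epsilon\in(0,10^{-4}]$, $f_0>0$ and a continuous map
\[
\mathcal R:\{f\in\mathcal X^0:\|f\|_\infty\le f_0\}\to\mathcal B
\]
with the following properties. Its image lies in $\mathcal X^2$ and is relatively compact in $\mathcal X^1$. The curve~\eqref{ansatz} with $w=\mathcal R(f)$ satisfies
\begin{equation}\label{LS}
\mathcal E(q)=f-\Big(\frac1\pi\int_0^\pi f\T q'\,d\xi\Big)(0,1,0).
\end{equation}
\end{lemma}

\begin{proof}
Let $F(w,\epsilon)=\operatorname{diag}(1,\epsilon^{-1},\epsilon^{-1})\,\mathcal E(q)$. The term $\epsilon^{-1}$ in $M_{11}$ contributes only $X''$ to the first row of $\mathcal E(q)$, and the other two rows vanish at $\epsilon=0$. Hence $F$ is given by a smooth function of $(\xi,\epsilon,w,w',w'')$, also at $\epsilon=0$. It is therefore a $C^1$ map $\mathcal X^2\times\mathbb R\to\mathcal X^0$. From~\eqref{M},
\[
F(w,0)=\begin{bmatrix}
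X''-\sin\xi\\
8Y''+Z''+X''\cos\xi\\
Y''+2Z''+Z+2X''\cos\xi-3X'\sin\xi
\end{bmatrix},
\]
and substitution gives $F(w_*,0)=0$.

Consider the equation $F(w,\epsilon)=g+(0,\eta,0)$ for the unknowns $\eta\in\mathbb R$ and $w\in\mathcal X^2$ with $\int_0^\pi Y\,d\xi=0$. At $\epsilon=0$ it is affine, and it has exactly one solution for each $g\in\mathcal X^0$:
\begin{itemize}
\item The first row determines the antiperiodic function $X$.
\item The mean of the second row determines $\eta$.
\item The third row minus one eighth of the second prescribes $\frac{15}8Z''+Z$. This determines $Z$, because $\sqrt{8/15}$ is not an even integer.
\item The second row then determines $Y$.
\end{itemize}
So the linear part is an isomorphism. The implicit function theorem gives a solution that is continuous in $(\epsilon,g)$ near $(0,0)$ and lies within $10^{-3}$ of $w_*$ in $C^2$.

Fix a small $\epsilon>0$, set $g=\operatorname{diag}(1,\epsilon^{-1},\epsilon^{-1})f$, and take $f_0$ small. This defines $\mathcal R$, and the Arzel\`a--Ascoli theorem gives compactness. We have $\mathcal E(q)=f+(0,\epsilon\eta,0)$. Since the kinetic energy has period $\pi$, $\int_0^\pi\mathcal E(q)\T q'\,d\xi=0$. Together with $\int_0^\pi q_2'\,d\xi=\pi$, this gives~\eqref{LS}.
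\end{proof}

From now on $\epsilon$ is fixed by Lemma~\ref{lem1}, and \emph{the wrist} means~\eqref{M} with this $\epsilon$. It does not depend on the controller. Put $a=1+\epsilon/32$. The second lemma estimates the work of the modulated spring per unit load.

\begin{lemma}\label{lem2}
For every gain law $K$, every $\omega>0$ and every curve~\eqref{ansatz} with $w\in\mathcal B$, the quantity
\[
\Pi=-\int_0^\pi K(\omega\|q'\|)\,q_3'\,d\xi
\]
satisfies
\begin{equation}\label{pump}
\frac\epsilon8\big[K(a\omega)-K(\omega)\big]\le\Pi\le K(2\omega)-K(\omega/2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=\|q'\|$. The upper bound follows from $\rho\in[1/2,2]$, $\int_0^\pi q_3'\,d\xi=0$ and $\int_0^\pi|q_3'|\,d\xi\le1$.

For the lower bound, note that $|\rho-1-\epsilon Y'|\le4\epsilon^2$. The definition of $\mathcal B$ therefore gives
\[
\rho=1-\frac\epsilon{16}\phi_1,\qquad q_3'=\frac{3\epsilon}4\phi_2,\qquad |\phi_1-\cos2\xi|\le\frac1{20},\qquad|\phi_2-\cos2\xi|\le\frac1{20}.
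\]
With all sets taken inside $[0,\pi]$, define
\[
\Gamma(z)=\int_{\{\phi_1>z\}}\phi_2\,d\xi=-\int_{\{\phi_1\le z\}}\phi_2\,d\xi .
\]
If $z>1/2$, then $\phi_2>0$ on $\{\phi_1>z\}$, so $\Gamma(z)\ge0$. If $0\le z\le1/2$, this set contains $\{\cos2\xi\ge1/\sqrt2\}$, which has measure $\pi/4$ and on which $\phi_2\ge0.65$. On the rest of it, $\phi_2\ge-0.1$. Hence $\Gamma(z)\ge(0.65-0.3)\pi/4>1/4$. The second expression for $\Gamma$ gives the same bounds for $z<-1/2$ and for $-1/2\le z\le0$.

Consequently, $G(r)=-\int_{\{\rho\ge r\}}q_3'\,d\xi=\frac{3\epsilon}4\Gamma\big(16(1-r)/\epsilon\big)$ is nonnegative for all $r$, and at least $\epsilon/8$ on $[1,a]$. Write $K(\omega\rho)-K(0)$ as a Stieltjes integral over $0\le r\le\rho$. Fubini's theorem yields
\[
\Pi=\int_0^\infty G(r)\,d_rK(\omega r)\ge\frac\epsilon8\big[K(a\omega)-K(\omega)\big].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm3}
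Let both robots be the wrist, with $u=0$ and equal constant delays $d\ge0$. Let $K$ be a doubling gain law with constant $\Lambda$, let $\sigma>0$, and let $P,D\succeq0$ be diagonal. Put
\[
\Theta=1+\sigma d+\frac{\|D\|+\|P\|/\sigma}{K(\infty)} .
\]
There is a number $\mathcal I_*(\Lambda,\Theta)\in(0,\infty)$, depending only on $\Lambda$ and $\Theta$, with the following property. If $\mathcal I(K)>\mathcal I_*(\Lambda,\Theta)$, then for every $R$ the teleoperator~\eqref{plant},~\eqref{ctrl} has a solution with periodic state $x$ such that
\[
\|\dot q_m(t)\|=\|\dot q_s(t)\|\ge R,\qquad\|q_m(t)-q_s(t)\|\ge R\qquad\text{for all }t .
\]
In particular, if $\mathcal I(K)=\infty$, this holds for all $\sigma,P,D$ and $d$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to one robot.} Take $q_m(t)=q(\omega t)$ and $q_s=Sq_m$, with $q$ as in~\eqref{ansatz}, $w\in\mathcal B$ and $h>0$. The matrix $S$ preserves the kinetic energy and the Euclidean norm, and it commutes with $P$ and $D$. So the slave equation is $S$ times the master equation. The error seen by the master is
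\begin{equation}\label{err}
q_m-q_{sd}=(0,\omega d,2h)+\tilde e,\qquad \tilde e(\xi)=\epsilon\big[w(\xi)-Sw(\xi-\omega d)\big],\qquad\|\tilde e\|_\infty\le1 .
\end{equation}
With $\kappa(\xi)=K(\omega\|q'(\xi)\|)$, the master equation is $\mathcal E(q)=f(w,\omega)$, where
\[
f(w,\omega)=-\frac1{\omega^2}\Big[\omega(\kappa I+D)q'+(\sigma\kappa I+P)\big((0,\omega d,2h)+\tilde e\big)\Big].
\]
For fixed $h$, this is a continuous map $\mathcal B\times(0,\infty)\to\mathcal X^0$.

Put $H=2\sigma h$. The constant torque $2hP_{33}$ does no net work, so
\begin{gather*}
W(w,\omega):=\omega^2\int_0^\pi f\T q'\,d\xi=H\Pi-\Phi,\\
\Phi=\int_0^\pi\Big[\omega\,(q')\T(\kappa I+D)q'+\omega d\,(\sigma\kappa+P_{22})q_2'+(q')\T(\sigma\kappa I+P)\tilde e\Big]d\xi .
\end{gather*}
For large $\omega$ we have $K(\omega)/\Lambda\le\kappa\le\Lambda K(\omega)$ and $\|D\|+\|P\|/\sigma\le2\Theta K(\omega)$. Also $\sigma d\le\Theta$. In the integrand of $\Phi$, the first term is at least $\omega K(\omega)/(4\Lambda)$, the second is nonnegative, and the third is $O(K(\omega))$. Hence there is $Q\ge1$, depending only on $\Lambda$ and $\Theta$, such that
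\begin{equation}\label{est}
\frac{\omega K(\omega)}Q\le\Phi\le Q\,\omega K(\omega),\qquad
\|f(w,\omega)\|_\infty\le QK(\omega)\frac{\omega+H}{\omega^2}
\end{equation}
for all $\omega$ above a threshold that is independent of $w$ and $h$.

\emph{Step 2: choice of the speed range and the load.} Fix an integer $L\ge1$ with $a^L>128Q^2\Lambda L/\epsilon$, and set
\[
A=\frac{48Q^2\Lambda^L}{\epsilon f_0},\qquad \mathcal I_*=\frac{Aa^2}{a-1},\qquad
\gamma_l=\frac1{K(a^l)}-\frac1{K(a^{l+1})}\ge0 .
\]
Suppose that $a^l\gamma_l\le A$ for all large $l$. Then, for large $l$ and $r\in[a^l,a^{l+1}]$,
\[
r\Big[\frac1{K(r)}-\frac1{K(\infty)}\Big]\le a^{l+1}\sum_{p\ge l}Aa^{-p}=\mathcal I_*,
\]
contrary to the hypothesis. So $a^l\gamma_l>A$ for arbitrarily large $l$. Since $\gamma_p\to0$, such an $l$ can be replaced by an index that maximizes $\gamma_p$ over $p\ge l$. This produces arbitrarily large $l$ for which $\omega_0=a^l$ and $\gamma=\gamma_l$ satisfy
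\begin{equation}\label{scale}
\omega_0\gamma>A,\qquad\gamma_p\le\gamma\quad\text{for all }p\ge l .
\end{equation}
Put
\[
\omega_1=a^L\omega_0,\qquad K_0=K(\omega_0),\qquad K_1=K(\omega_1),\qquad H_0=\frac{16Q\omega_0}{\epsilon K_0\gamma}.
\]
Because $K_0\gamma\le1$, we have $H_0\ge\omega_0$. For large $l$ we can therefore fix $h\in\frac\pi2+2\pi\mathbb Z$ with $H\in[H_0,2H_0]$.

\emph{Step 3: three estimates, uniform in $w\in\mathcal B$.} For $\omega\in[\omega_0,\omega_1]$, doubling gives $K(\omega)\le\Lambda^LK_0$. By~\eqref{est} and~\eqref{scale},
\begin{equation}\label{small}
\|f(w,\omega)\|_\infty\le\frac{3Q\Lambda^LK_0H_0}{\omega_0^2}=\frac{48Q^2\Lambda^L}{\epsilon\,\omega_0\gamma}\le f_0 .
\end{equation}

At $\omega=\omega_0$, we have $K(a\omega_0)-K_0\ge K_0^2\gamma$. Then~\eqref{pump} gives $H\Pi\ge2Q\omega_0K_0>\Phi$, that is,
\begin{equation}\label{plus}
W(w,\omega_0)>0 .
\end{equation}

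At $\omega=\omega_1$, the interval $[\omega_1/2,2\omega_1]$ lies in $[\omega_0,a^{2L}\omega_0]$, on which $1/K$ drops by at most $2L\gamma$. Then~\eqref{pump} and doubling give
\[
\Pi\le\Lambda K_1\min(1,\,2LK_1\gamma).
\]
The minimum is at most $4LK_0\gamma$. This is clear if $2LK_0\gamma>1$. Otherwise $1/K_1\ge1/K_0-L\gamma\ge1/(2K_0)$, so $K_1\le2K_0$ and the bound holds again. By the choice of $L$,
\[
H\Pi\le\frac{128Q\Lambda L}\epsilon\,\omega_0K_1<\frac{\omega_1K_1}Q\le\Phi,
\]
that is,
\begin{equation}\label{minus}
W(w,\omega_1)<0 .
\end{equation}

\emph{Step 4: the fixed point.} Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[\omega_0,\omega_1]$. By Lemma~\ref{lem1} and~\eqref{small}, the map
\[
(w,\omega)\mapsto\Big(\mathcal R\big(f(w,\omega)\big),\ \operatorname{sat}\big(\omega+W(w,\omega)\big)\Big)
\]
sends $\mathcal B\times[\omega_0,\omega_1]$ continuously into itself and has relatively compact image. It has a fixed point by T.1. The endpoints $\omega_0$ and $\omega_1$ are excluded by~\eqref{plus} and~\eqref{minus}, so $W=0$ at the fixed point. Then~\eqref{LS} reads $\mathcal E(q)=f(w,\omega)$, and $(q_m,q_s)$ solves the closed loop.

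Since $q_m-q_s=2(q_1,0,q_3)$, the state has period $2\pi/\omega$. Moreover, $\|\dot q_i\|\ge\omega_0/2$ and $\|q_m-q_s\|\ge2h-1\ge\omega_0/\sigma-1$. As $\omega_0$ can be arbitrarily large, the proof is complete.
\end{proof}

\begin{corollary}\label{cor1}
For two copies of the wrist without delay, there is $k_*>0$ such that the following holds for the affine laws $K(r)=k_0+k_1r$ with $k_0>0$. If $k_1=0$ or $k_1>c\chi$, some choice of $\sigma,P,D$ makes the teleoperator ISS. If $0<k_1<k_*$, no choice of $k_0,\sigma,P,D$ makes the unforced teleoperator globally asymptotically stable.
\end{corollary}

\begin{proof}
Theorems~\ref{thm2} and~\ref{thm1} give the first claim. For $k_1>0$ we have $\Lambda=2$, $\Theta=1$ and $\mathcal I(K)=1/k_1$. Theorem~\ref{thm3} gives the second claim with $k_*=1/\mathcal I_*(2,1)$.
\end{proof}

\subsection{Characterization of the Admissible Gains}

\begin{theorem}\label{thm4}
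Let $K$ be a doubling gain law.
\begin{enumerate}[label=(\alph*)]
\item $K$ is admissible if and only if $\mathcal I(K)<\infty$. This means that either $\liminf_{r\to\infty}K(r)/r>0$, or $K$ is bounded and $K(\infty)-K(r)=O(1/r)$.
\item $K$ is exponentially admissible if and only if $\liminf_{r\to\infty}K(r)/r>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The reformulation in (a) is immediate from~\eqref{index}. Sufficiency in both parts follows from Theorem~\ref{thm1}, applied to $kK$ with $k$ large, and from Theorem~\ref{thm2}.

If $\mathcal I(K)=\infty$, then $\mathcal I(kK)=\infty$ for every $k>0$. Theorem~\ref{thm3} with $d=0$ gives an unforced solution whose state does not tend to zero, contradicting D.1. This proves (a).

For (b) it remains to exclude bounded laws, and the factor $k$ can be absorbed into $K$. Take two copies of the wrist without delay and the steady motions
\[
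q_m=(\omega t,y,0),\qquad q_s=(\omega t,0,0),\qquad y\in\tfrac\pi2+\pi\mathbb N .
\]
The left-hand side of~\eqref{plant} is $-\frac12\omega^2\nabla M_{11}$. By~\eqref{M}, it equals $(0,-\omega^2,0)$ for the master and $(0,\omega^2,0)$ for the slave. So these motions solve the closed loop when
\[
y=\frac{\omega^2}{\sigma K(\omega)+P_{22}},\qquad u_m=u_s=\big((K(\omega)+D_{11})\,\omega,\ 0,\ 0\big).
\]
By continuity, the first equation has solutions with $y\in\frac\pi2+\pi\mathbb N$ and $\omega$ arbitrarily large. Along them the state is constant in time and of order $\omega^2$, whereas the input is of order $\omega$. No linear gain is possible.
\end{proof}

\subsection{Discussion}

The admissible laws do not form an interval. The law $(1+r)^\alpha$ with $\alpha\ge0$ is admissible exactly when $\alpha=0$ or $\alpha\ge1$, and $\log(2+r)$ is not admissible. The way in which a gain is limited also matters. A quadratic law clipped at a fixed level has index zero and is admissible. The bounded law $1+\eta[1-(1+r)^{-1/2}]$ is inadmissible for every $\eta>0$. Thus an arbitrarily small modulation of the gains can destroy the global asymptotic stability of P+d control.

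The proxies of~\cite[Eq.~(28)]{Yang} do not close the gap. Take zero delay, equal gains at the two sites, and proxy positions $\hat q_s=S\hat q_m$. Each component of $\hat q_m$ is then the output of an exponentially stable second-order linear filter driven by the same component of $q_m$. The static gain is $1$ for the second component and less than $1$ for the other two. The steady response to~\eqref{ansatz} gives
\[
q_m-\hat q_m=(0,\omega d_*,2\iota h)+\tilde e
\]
with constants $d_*,\iota>0$. Because the impulse responses are integrable, $\tilde e\in\mathcal X^0$ is continuous in $(w,\omega)$ and bounded independently of $w,\omega,h$. This is all that the proof of Theorem~\ref{thm3} uses about~\eqref{err}. The proof therefore applies with $d=d_*$ and $H=2\iota\sigma h$, and doubling laws of infinite index fail with proxies too.

In~\cite[Remark 2]{Yang}, scheduling on the position error is offered as an alternative to scheduling on the speed. For slowly growing laws the two choices differ. If $K(\|e\|)$ replaces $K(\|\dot q_i\|)$ and there is no delay, the coupling derives from the potential $\frac12e\T Pe+\sigma\int_0^{\|e\|}rK(r)\,dr$. The total energy of the unforced system then decreases at the rate $\sum_i\dot q_i\T(K(\|e\|)I+D)\dot q_i$, so no gain law sustains a periodic motion.

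Theorem~\ref{thm3} is an obstruction to global guarantees. Its motions are fast, and their position errors span many revolutions. The theorem does not assert that they attract nearby solutions or that they occur within given joint and torque limits. The constants $\epsilon$ and $k_*$ come from the implicit function theorem and have not been computed.

\section{Conclusions}

This paper has characterized the doubling gain laws for which speed-scheduled interconnection and damping injection, applied identically at both sites, can be tuned to make every teleoperator with bounded delays ISS. At least linear growth is necessary and sufficient for exponential input-to-state stability with linear gain, and no proxies are required. Laws that approach a finite limit with error $O(1/r)$ still give input-to-state stability. All other laws in the class sustain arbitrarily large unforced motions of one pair of three-joint wrists.

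Three questions remain open: the exact critical slope in Corollary~\ref{cor1}, whether the gap already appears for two-joint arms, and whether it persists when the two sites use different controllers.

\begin{thebibliography}{99}

\bibitem{Hokayem} P.~F. Hokayem and M.~W. Spong, ``Bilateral teleoperation: An historical survey,'' \emph{Automatica}, vol.~42, 2006.

\bibitem{Nuno2008} E.~Nu\~no, R.~Ortega, N.~Barabanov, and L.~Basa\~nez, ``A globally stable PD controller for bilateral teleoperators,'' \emph{IEEE Trans. Robot.}, vol.~24, 2008.

\bibitem{Nuno2009} E.~Nu\~no, L.~Basa\~nez, R.~Ortega, and M.~W. Spong, ``Position tracking for non-linear teleoperators with variable time delay,'' \emph{Int. J. Robot. Res.}, vol.~28, 2009.

\bibitem{Nuno2020} E.~Nu\~no, I.~Sarras, A.~Lor\'ia, M.~Maghenem, E.~Cruz-Zavala, and E.~Panteley, ``Strict Lyapunov--Krasovskii functionals for undirected networks of Euler--Lagrange systems with time-varying delays,'' \emph{Syst. Control Lett.}, vol.~135, 2020.

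\bibitem{Polushin} I.~G. Polushin and H.~J. Marquez, ``Stabilization of bilaterally controlled teleoperators with communication delay: An ISS approach,'' \emph{Int. J. Control}, vol.~76, 2003.

\bibitem{Nunes} E.~V.~L. Nunes and L.~Hsu, ``Global tracking for robot manipulators using a simple causal PD controller plus feedforward,'' \emph{Robotica}, vol.~28, 2010.

\bibitem{Wang} H.~Wang, ``Towards manipulability of interactive Lagrangian systems,'' arXiv:1806.06723, 2018.

\bibitem{Yang} Y.~Yang, D.~Constantinescu, and Y.~Shi, ``Dynamic interconnection and damping injection for input-to-state stable bilateral teleoperation,'' arXiv:1902.05500, 2019. Journal version: \emph{IEEE Trans. Ind. Electron.}, doi:10.1109/TIE.2019.2907448. Numbering refers to the arXiv version.

\bibitem{YangSwarm} Y.~Yang, Y.~Shi, and D.~Constantinescu, ``Connectivity-preserving swarm teleoperation over a tree network with time-varying delays,'' arXiv:1907.07668, 2019.

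\bibitem{Ferraguti} F.~Ferraguti, C.~Secchi, and C.~Fantuzzi, ``A tank-based approach to impedance control with variable stiffness,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2013.

\bibitem{Kronander} K.~Kronander and A.~Billard, ``Stability considerations for variable impedance control,'' \emph{IEEE Trans. Robot.}, vol.~32, 2016.

\bibitem{Angeli} D.~Angeli, E.~D. Sontag, and Y.~Wang, ``A characterization of integral input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.

\bibitem{Zhao} C.~Zhao, J.~Zhu, and L.~Guo, ``On global regulatability of robot manipulators by classical PID,'' arXiv:2609.01207, 2026.

\bibitem{Deimling} K.~Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{Teel} A.~R. Teel, ``Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem,'' \emph{IEEE Trans. Autom. Control}, vol.~43, 1998.

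\bibitem{Tomei} P.~Tomei, ``Adaptive PD controller for robot manipulators,'' \emph{IEEE Trans. Robot. Autom.}, vol.~7, 1991.

\end{thebibliography}
\end{document}
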